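# The Statistical Value of Concepts: Minimax Rates for Adapting to Latent Subgroup Shifts with Weak Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Under latent subgroup shift, the optimal target predictor can be identified from a noisy proxy of the subgroup and a concept that mediates between features and label. We determine how much data this takes, and what each auxiliary variable is worth. With $k$ subgroups and a proxy corrupted by Gaussian noise of scale $\sigma$, the sample complexity without concepts is the supervised one multiplied by $\sigma^{2(k-1)}$. If the label has $L$ values, recording concepts in the source lowers this multiplier to $\sigma^{2\lfloor (k-1)/L\rfloor}$, at an additive cost independent of the complexity of the features. Recording them in the target as well improves the rate if and only if $k\equiv1\pmod L$. For four observation designs we prove upper and lower bounds that match in both sample sizes, the noise level and the feature complexity. A corresponding law for the leading term holds for categorical proxies with an unknown channel. The optimal estimator needs no density estimation or eigendecomposition, and its guarantee covers every VC class.

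## 1 Introduction

A risk model is fitted at one hospital and deployed at another, which treats the same kinds of patients in different proportions. Neither hospital records the patient's subgroup $U$, although it affects both the features $X$ and the label $Y$. Alabdulmohsin et al. [1] called this *latent subgroup shift*. They showed that the target predictor $q(Y\mid X)$ is identified if the source records also contain a proxy $W$ of the subgroup and a concept $C$, such as a clinician's summary.

Identification does not tell either hospital what to collect. Proxies are often weak, and concept annotations are expensive. The discussion in [1] therefore asks for error bounds, and in particular whether observing $C$ in the target would reduce the error.

We answer both questions. Suppose there are $k$ subgroups, $L$ labels and $k_X$ feature values, and that the proxy is a subgroup-specific location plus Gaussian noise of scale $\sigma\ge1$. With equally many source and target records, the number needed for a small error $\varepsilon$ is of order
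$$
\frac{k_X\,\sigma^{2a}+\sigma^{2b}}{\varepsilon^2},
$$
with the exponents in Table 1.

| Design | Source records | Target records | $a$ | $b$ |
|---|---|---|---|---|
| D0 | $X,Y,W$ | $X$ | $k-1$ | $k-1$ |
| D1, as in [1] | $X,C,Y,W$ | $X$ | $\lfloor\frac{k-1}{L}\rfloor$ | $\lfloor\frac{k-1}{L}\rfloor+1$ |
| D2 | $X,C,Y,W$ | $X,C$ | $\lfloor\frac{k-2}{L}\rfloor$ | $\lfloor\frac{k-1}{L}\rfloor+1$ |
| D3, as in [2] | $X,C,Y,W$ | $X,C,W$ | $\lfloor\frac{k-1}{L+1}\rfloor$ | $\lfloor\frac{k-1}{L+1}\rfloor+1$ |

**Table 1:** Observation designs and their optimal noise exponents.

For nine subgroups and a binary label, the factor multiplying $k_X$ is $\sigma^{16},\sigma^{8},\sigma^{6}$ and $\sigma^{4}$ in the four designs. The gain arises because, once the concept is known, the label is a second measurement of the subgroup. Its products with the proxy can replace the proxy's noisiest components.

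**Contributions.** We give an estimator with finite-sample guarantees on arbitrary feature spaces (Theorem 1). We prove that its leading term is optimal for categorical proxies (Theorem 2), and that all its terms are optimal for Gaussian proxies (Theorem 3). We also show that the adaptation formulas of [1] and [2] lose an unbounded factor, even when their first stages are solved exactly.

**Notation.** We write $[k]=\{1,\dots,k\}$, $\circ$ for the entrywise product, $\wedge$ for the minimum, and $s_{\min}$ for the least singular value. Powers of vectors are entrywise. Sample averages are $\hat{\mathbb E}_p$ and $\hat{\mathbb E}_q$. Constants in $\lesssim$ and $\asymp$ depend only on $k$, $L$, the numbers $k_C,k_W$ of concept and proxy categories, and the constant $\kappa$ below.

## 2 Related Work

**Latent shift.** The identification argument of [1] builds on the eigendecomposition of Kuroki and Pearl [7]. Tsai et al. [2] use bridge functions [8] instead, with either concepts and proxies in the target or several source domains. Later work treats a single proxy under an overlap condition [3] and proxies that cannot separate all subgroups [4]. Guo et al. [9] study estimation of functionals of a latent law identified through proxies. To our knowledge, minimax rates comparing the designs of Table 1 have not been established.

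**Reweighting.** Our first stage combines black box shift estimation [5, 6] with unbiased correction for noisy labels [10]. This already shows that a full-rank proxy identifies the target without concepts, an elementary fact that we do not claim as new. Our second stage is a form of survey calibration [11].

**Weak signals and moments.** Products of conditionally independent measurements are known to have larger rank than their factors [12, 13]. In Gaussian mixtures and related models, the sample complexity at high noise is governed by the first informative moment [15, 16, 17]. Extrapolating high moments from low ones is the idea behind Ho–Kalman realization [14]. We use all three ideas.

## 3 Setup and Preliminaries

Let $U\in[k]$, $Y\in[L]$ and $C\in[k_C]$, with $k,L,k_C\ge2$. The feature space $\mathcal X$ is arbitrary. We observe $n$ independent records from the source $p$ and $m$ from the target $q$, according to one of the designs in Table 1. Fix $\kappa\in(0,1)$.

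**A1 (Latent subgroup shift).** *The source factorizes as $p(x,c,u)\,p(y\mid c,u)\,p(w\mid u)$. The target is the source multiplied by $r_u=q(u)/p(u)\le1/\kappa$.*

These are the factorization and shift of [1]. We put no structure on $p(x,c,u)$ other than a quantitative rank condition.

**A2 (Informative summary).** *A map $\phi:\mathcal X\to[0,1]^k$ is given. Let $P_c$ be the $k\times k$ matrix whose row $u$ is $\mathbb E_p[\phi(X)^\top1\{C=c,U=u\}]$, and let $P=\sum_cP_c$. Then $s_{\min}(P_c)\ge\kappa$ for all $c$, and $s_{\min}(P)\ge\kappa$.*

The summary plays the role of the black box predictor in [5]. It could be a coarse clustering of the features.

We describe the proxy through a known vector of functions $\psi(W)$. Let $K$ be the unknown matrix with columns $\mathbb E[\psi(W)\mid U=u]$.

**A3 (Proxy strength).** *One of the following holds.*

- *Categorical proxy. $W\in[k_W]$ with $k_W\ge k$, and $\psi$ is the one-hot encoding. Fix $1=\delta_0\ge\dots\ge\delta_{k-1}>\delta_k=0$. For each $a<k$ there is an unknown $h_a$ with $\|h_a\|\le1/(\kappa\delta_a)$ and $e_a:=K^\top h_a\in[-1,1]^k$, where $e_0=\mathbf 1$.*
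- *Gaussian proxy. $W=t_U+\sigma Z$, with $Z$ an independent standard normal, $t\in[-1,1]^k$ unknown, and $\sigma\ge1$ known. Here $\psi_a(W)=\mathrm{He}_a(W/\sigma)$ for $0\le a\le k$, where $\mathrm{He}_a$ is the probabilists' Hermite polynomial. Set $\delta_a=\sigma^{-a}$ and $e_a=t^a$.*

Since $\mathbb E\,\mathrm{He}_a(\mu+Z)=\mu^a$, the Gaussian case also has $e_a=K^\top h_a$ with $\|h_a\|=1/\delta_a$. In the categorical case the $\delta_a$ can be taken to be the singular values of the channel, up to constants. To see this, choose $e_1,\dots,e_{k-1}$ orthonormal and orthogonal to $\mathbf 1$, with $e_a$ in the span of the leading $a+1$ right singular vectors.

For $y\in[L]$ let $\beta^c_y=(p(y\mid c,u))_{u\in[k]}$, and put $\beta^c_0=r$. Thus the index $y=0$ stands for the target domain. Call a set of pairs *initial* if it has the form $\{(y,a):0\le y\le L,\ 0\le a<\ell_y\}$ for integers $\ell_y\ge0$.

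**A4 (General position).** *For every $c$ and every initial set of size $k$, the matrix with rows $\beta^c_y\circ e_a$ has $s_{\min}\ge\kappa$.*

These matrices are invertible for almost all parameter values, by the argument for (G1) in Appendix A.4. Each design uses at most three of them per concept. We impose all of them so that the four designs are compared on one model class.

## 4 Optimal Rates Under Latent Shift

### 4.1 The Cost of a Statistic

Fix a concept $c$. Each pair $(y,a)$ corresponds to a *statistic*:

- For $y\ge1$, the source average of $h_a^\top\psi(W)1\{Y=y\}$ over records with concept $c$ measures the subgroup masses in the direction $\beta^c_y\circ e_a$. Its *cost* is $1/(n\delta_a^2)$.
- For $y=0$, the target average of $h_a^\top\psi(W)$ over such records measures the direction $r\circ e_a$. Its cost is $1/(m\delta_a^2)$. When $a=0$ we can use the constant $1$, so the proxy is not needed.

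The *available* statistics are the source ones in D1, these and $(0,0)$ in D2, and all of them in D3. Counting with multiplicity, define
$$
\begin{aligned}
v&=\text{the $k$-th smallest available cost},\\
\lambda&=\text{the $k$-th smallest available cost among statistics with }a\ge1 .
\end{aligned}
$$
Ties are broken in favour of smaller $a$, so the cheapest statistics always form an initial set. In D0, set $v=1/(n\delta_{k-1}^2)$. When $m=n$, we have $v=1/(n\delta_a^2)$ and $\lambda=1/(n\delta_b^2)$ with $a,b$ as in Table 1.

### 4.2 Estimation on Any Feature Space

The estimator uses expensive statistics only for a low-dimensional *pilot* estimate of
$$
\theta_{c,y}=\mathbb E_q[\phi(X)1\{C=c,Y=y\}].
$$
It then finds low-variance weights that reproduce the pilot, and applies them to the full features.

Write $\operatorname{ridge}(G,b)=\arg\min_g\|G^\top g-b\|^2+\|g\|^2$. For a function $f$ on $\mathcal X$, let $\hat G_c(f)$ be the vector that stacks
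$$
\sqrt n\,\hat{\mathbb E}_p[\psi(W)1\{C=c,Y=y\}f(X)],\qquad y\in[L].
$$
In D2 append $\sqrt m\,\hat{\mathbb E}_q[1\{C=c\}f(X)]$. In D3 append $\sqrt m\,\hat{\mathbb E}_q[\psi(W)1\{C=c\}f(X)]$.

> **Algorithm 1.** Estimating $q(X\in F,Y=y)$.
>
> 1. Compute $\hat g=\operatorname{ridge}(\sqrt n\,\hat{\mathbb E}_p[\psi\phi^\top],\hat{\mathbb E}_q\phi)$ and $\hat h(w)=\sqrt n\,\hat g^\top\psi(w)$. In D0, return $\hat Q(F,y)=\hat{\mathbb E}_p[\hat h(W)1\{X\in F,Y=y\}]$.
> 2. For a categorical proxy, set $\hat\theta_{c,y}=\hat{\mathbb E}_p[\hat h(W)\phi(X)1\{C=c,Y=y\}]$. For a Gaussian proxy, use the moment extrapolation (3) of Appendix A.2. Clip $\hat\theta_{c,y}$ to $[0,1]^k$.
> 3. Compute $\hat g_{c,y}=\operatorname{ridge}([\hat G_c(\phi_1),\dots,\hat G_c(\phi_k)],\hat\theta_{c,y})$.
> 4. Return $\hat Q(F,y)=\sum_c\hat g_{c,y}^\top\hat G_c(1_F)$.

**Theorem 1 (Any feature space).** *Assume A1–A4, and let $\mathcal F$ be a countable family of measurable sets with VC dimension at most $d$, where $d\ge1$. Then*
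$$
\mathbb E\max_y\sup_{F\in\mathcal F}\big|\hat Q(F,y)-q(X\in F,Y=y)\big|\ \lesssim\ \sqrt{d\,v+\rho},
$$
*where*
$$
\rho=\begin{cases}
1/m&\text{in D0},\\
1/(n\delta_{k-1}^2)+1/m&\text{in D1–D3 with a categorical proxy},\\
\lambda+1/n+1/m&\text{in D1–D3 with a Gaussian proxy}.
\end{cases}
$$

Consider any class of classifiers whose level sets lie in $\mathcal F$. Maximizing $\sum_y\hat Q(\{f=y\},y)$ over the class gives expected target error within $O(\sqrt{dv+\rho})$ of the best in the class. No realizability is assumed, and the categorical estimator does not need to know the $\delta_a$.

*Remark 1.* The proof allows any pilot, whose expected error then replaces $\sqrt\rho$. If $L\ge k$, Steps 3 and 4 in D1 can be run with $\psi\equiv1$. The proxy is then needed only on a subsample whose size does not depend on $d$.

### 4.3 Categorical Proxies

Now let $\mathcal X=[k_X]$ with $k_X\ge k+3$, and take $\phi(x)=(1\{x=j\})_{j\in[k]}$. The upper bounds hold for any $\phi$. Define the minimax risk
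$$
\mathcal R=\inf_{\hat q}\ \sup\ \mathbb E\sum_xq(x)\,\|\hat q(\cdot\mid x)-q(\cdot\mid x)\|_1 ,
$$
where the supremum is over models satisfying A1–A4. From here on, $\kappa$ is at most a positive constant depending only on $k,L,k_C,k_W$.

**Theorem 2 (Categorical proxies).** *In D0, $\mathcal R^2\asymp1\wedge(k_Xv+1/m)$. In D1–D3,*
$$
1\wedge\Big(k_Xv+\lambda+\frac1n+\frac1m\Big)\ \lesssim\ \mathcal R^2\ \lesssim\ 1\wedge\Big(k_Xv+\frac1{n\delta_{k-1}^2}+\frac1m\Big).
$$
*The upper bound is sharp whenever $k_Xv\ge1/(n\delta_{k-1}^2)$. In D1 and D2 it is also sharp whenever $L=2$ or $\delta_1=\dots=\delta_{k-1}$.*

Thus source concepts replace the $k$-th singular value of the proxy channel by the $\lceil k/L\rceil$-th in the leading term.

### 4.4 Gaussian Proxies

**Theorem 3 (Gaussian proxies).** *For all $n,m\ge1$, $\sigma\ge1$ and $k_X\ge k+3$,*
$$
\mathcal R^2\asymp
\begin{cases}
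1\wedge\big(k_X\sigma^{2(k-1)}/n+1/m\big)&\text{in D0},\\
1\wedge\big(k_Xv+\lambda+1/n+1/m\big)&\text{in D1–D3}.
\end{cases}
$$

Theorems 2 and 3 also hold when the loss is the excess classification error in the target. The lower bound $1\wedge k_Xv$ holds even if $p(W\mid U)$, $p(Y\mid C,U)$ and $r$ are known.

**Corollary 1 (Continuous features).** *Let $\mathcal X=[0,1]^D$ and $0<\alpha\le1$. Restrict to models in which $q(y\mid\cdot)$ is $\alpha$-Hölder with constant $1/\kappa$ on the support of $X$, and take the worst case over the given summary $\phi$. Then Theorems 2 and 3 hold with $k_Xv$ replaced by $v^{2\alpha/(2\alpha+D)}$. Constants may also depend on $\alpha$ and $D$.*

**Proof sketches.** For each $(x,c)$, the unknown is the $k$-vector $p(x,c,\cdot)$, and $q(x,c,y)$ is a linear function of it. The $k$ cheapest statistics determine this vector, which gives the term $k_Xv$. The coefficients of the linear function do not depend on $x$, so the pilot suffices to learn them.

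Conversely, some direction is invisible to the $k-1$ cheapest statistics and still changes the target label. We perturb the feature values independently in that direction. For the term $\lambda$, we move one subgroup's proxy location and redistribute mass so that all cheaper moments are preserved exactly. Full proofs are in the Appendix.

## 5 What Concepts and Proxies Contribute

**Why collect concepts?** Design D0 is consistent, so a full-rank proxy makes concepts unnecessary for identification. Their value is statistical. With two subgroups and a binary label and proxy, as in the simulations of [1], Theorem 2 gives squared risks of order
$$
\frac{k_X}{n\delta_1^2}+\frac1m\quad\text{without concepts},\qquad\frac{k_X}{n}+\frac1{n\delta_1^2}+\frac1m\quad\text{with concepts},
$$
each capped at one. Once $k_X\ge\delta_1^{-2}$ and $m\ge n/k_X$, adaptation with concepts attains the rate $k_X/n$ of $n$ labelled target records.

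**Does observing $C$ in the target help?** It adds one entry, $1/m$, to the list of costs, and leaves $\lambda$ unchanged. At best, $v$ drops from the $k$-th source cost to the $(k-1)$-th. Source costs come in blocks of $L$ equal values, so these two coincide unless $k\equiv1\pmod L$.

For Gaussian proxies, D1 and D2 therefore have the same rate when $k\not\equiv1\pmod L$, for every $m$. When $k\equiv1\pmod L$, the squared risk improves by a factor of order $\sigma^2$ for $m\ge n$, $k_X\ge\sigma^4$ and $n$ large.

**Are the existing formulas efficient?** Algorithm 1 of [1] uses concepts only to recover $p(W\mid U)$. Given that channel exactly, its remaining steps form a D0 procedure. Their worst-case squared risk is thus at least of order $1\wedge k_X/(n\delta_{k-1}^2)$.

The concept formula of [2] averages a bridge function over $q(W,C\mid x)$. Given an exact bridge computed from $p(W\mid U)$ and $p(Y\mid C,U)$, it uses only the target sample. The D3 construction of Appendix A.5, with the source sample discarded, then gives the lower bound $1\wedge k_X/(m\delta_{k-1}^2)$. Both formulas pay for the weakest proxy direction at every feature value.

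## 6 Discussion

We have shown that the leading cost of adapting to a latent subgroup shift is an order statistic of the variances of the available measurements. Concepts multiply the number of measurements at each noise level by the number of labels.

**Limitations and future work.** The constants are not optimized in $k$, $k_C$ or $\kappa$, and may grow quickly with $k$. We assume that $k$ and an informative summary are known. A4 excludes nearly degenerate label mechanisms, for which target concepts could help in further cases. For categorical proxies with $L\ge3$, or in D3, we have not determined the term independent of $k_X$ for every singular value profile. Continuous subgroups and concepts are not covered.

## Appendix A: Proofs

### A.1 A Ridge Lemma

**Lemma 1.** *Let $G,\hat G$ have $k$ columns and $\|\hat G-G\|\le\xi-1$. Suppose every $b\in\mathbb R^k$ equals $G^\top g$ for some $g$ with $\|g\|\le s\|b\|$. Then, for every $b$, the vector $\hat g=\operatorname{ridge}(\hat G,b)$ satisfies*
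$$
\|\hat g\|\le\xi s\|b\|,\qquad\|G^\top\hat g-b\|\le\xi^2s\|b\|.
$$

*Proof.* At the assumed solution $g$, the objective is at most $((\xi-1)^2+1)\|g\|^2\le\xi^2s^2\|b\|^2$. So $\|\hat g\|$ and $\|\hat G^\top\hat g-b\|$ are both at most $\xi s\|b\|$. Finally, $\|G^\top\hat g-b\|\le\|\hat G^\top\hat g-b\|+(\xi-1)\|\hat g\|$. ∎

The lemma is deterministic, so no sample splitting is needed.

### A.2 Proof of Theorem 1

**Sampling errors.** Call $\sqrt n(\hat{\mathbb E}_p-\mathbb E_p)$ and $\sqrt m(\hat{\mathbb E}_q-\mathbb E_q)$ normalized errors. The algorithm is built from averages of products $g\cdot f(X)$. Here $f$ is a coordinate of $\phi$ or an indicator $1_F$, and $g$ ranges over a bounded number of functions of $(C,Y,W)$ with $\mathbb Eg^2\lesssim1$.

Let $\xi$ be one plus the sum of the absolute normalized errors over all $g$ and all coordinates of $\phi$. Then $\mathbb E\xi^2\lesssim1$.

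Let $\Xi$ be the sum over $g$ of the supremum over $F\in\mathcal F$ of the absolute normalized error of $g1_F$. The $L^2$ norm of each supremum is at most a universal constant times $\sqrt d\,\|g\|_{L^2}$ [18, Theorems 2.6.4 and 2.14.1]. Hence $\mathbb E\,\Xi^2\lesssim d$.

**Reweighting.** Let $E$ have rows $e_0,\dots,e_{k-1}$. A4 with $\ell_1=k$ gives $s_{\min}(E\operatorname{diag}\beta_1^c)\ge\kappa$, so $s_{\min}(E)\ge\kappa$. By A2 and A3, Lemma 1 applies to $G=\sqrt nKP$ with $s\lesssim s_0:=1/(\sqrt n\,\delta_{k-1})$.

Put $\hat r=\sqrt nK^\top\hat g$. Since $G^\top\hat g=P^\top\hat r$ and $\mathbb E_q\phi=P^\top r$,
$$
\|\hat g\|\lesssim\xi s_0,\qquad\|\hat r-r\|\lesssim\xi^2s_0+\xi/\sqrt m. \tag{1}
$$
The proxy is independent of $(X,C,Y)$ given $U$. So for any $f(X,C,Y)\in[0,1]$,
$$
\hat{\mathbb E}_p[\hat hf]-\mathbb E_qf=\hat g^\top\sqrt n(\hat{\mathbb E}_p-\mathbb E_p)[\psi f]+\sum_u(\hat r_u-r_u)\,\mathbb E_p[f1\{U=u\}]. \tag{2}
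$$
For $f=1\{X\in F,Y=y\}$, this is $\lesssim\xi\,\Xi s_0+\xi^2s_0+\xi/\sqrt m$ in absolute value, uniformly in $F$. Cauchy–Schwarz proves the theorem in D0. For $f=\phi_j1\{C=c,Y=y\}$, (1) and (2) show that the categorical pilot has expected error $\lesssim\sqrt\rho$.

**Moment extrapolation.** For a Gaussian proxy, define the row vectors $x^c_{y,a}=(\beta^c_y\circ t^a)^\top P_c$. For $y\ge1$,
$$
x^c_{y,a}=\mathbb E_p[\sigma^a\mathrm{He}_a(W/\sigma)1\{C=c,Y=y\}\phi^\top].
$$
For $y=0$ the same holds under $q$, without the label indicator. So each available $x^c_{y,a}$ has an empirical version with error at most $\xi$ times the square root of its cost.

Take the $k$ cheapest available statistics with $a\ge1$. Let $B_c$ have the rows $x^c_{y,a}$ for these pairs, and let $A_c$ have the corresponding rows $x^c_{y,a-1}$. All these rows have cost at most $\lambda$. The pairs $(y,a-1)$ form an initial set; let $\Psi_c$ be its matrix in A4. With $T=\operatorname{diag}(t)$,
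$$
A_c=\Psi_cP_c,\qquad B_c=\Psi_cTP_c,\qquad N_c:=A_c^{-1}B_c=P_c^{-1}TP_c .
$$
Consequently $x^c_{y,a}=x^c_{y,0}N_c^a$ for every $a$.

Let $H$ have rows $\sum_c\sum_{y\ge1}x^c_{y,0}N_c^a$ for $0\le a<k$. Then $H=EP$. The vector $\gamma^\top=(\mathbb E_q\phi)^\top H^{-1}$ equals $r^\top E^{-1}$, so $r=\sum_{a<k}\gamma_at^a$. Therefore
$$
\theta_{c,y}^\top=(r\circ\beta_y^c)^\top P_c=\sum_{a<k}\gamma_a\,x^c_{y,0}N_c^a. \tag{3}
$$
The Gaussian pilot evaluates (3) at the empirical versions of $A_c$, $B_c$, $x^c_{y,0}$ $(y\ge1)$ and $\mathbb E_q\phi$. It returns zero if an inverse does not exist.

The true inputs are bounded, and $s_{\min}(A_c),s_{\min}(H)\ge\kappa^2$. So (3) has a bounded Lipschitz constant on a ball of constant radius around them. Outside that ball, clipping bounds the output error by a constant multiple of the input error. In both cases $\|\hat\theta_{c,y}-\theta_{c,y}\|\lesssim\xi\sqrt{\lambda+1/n+1/m}$.

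**Calibration.** Let $p_c(f)=(\mathbb E_p[f(X)1\{C=c,U=u\}])_u$. By A1,
$$
\mathbb E\,\hat G_c(f)=\Gamma_c\,p_c(f),
$$
where $\Gamma_c$ stacks the blocks $\sqrt nK\operatorname{diag}\beta^c_y$, followed by $\sqrt m\,r^\top$ in D2 or $\sqrt mK\operatorname{diag}r$ in D3. The matrix $\Gamma_c$ does not depend on $f$, because $C$ is a bottleneck.

Each of the $k$ cheapest directions $\beta^c_y\circ e_a$ equals $\Gamma_c^\top g$ for some $g$ with $\|g\|\lesssim\sqrt v$. Indeed, put $h_a/\sqrt n$ or $h_a/\sqrt m$ in the corresponding block, or $1/\sqrt m$ in the last coordinate in D2. By A4 and A2, Lemma 1 applies to $G=\Gamma_cP_c$ with $s\lesssim\sqrt v$. Since $\|\hat\theta_{c,y}\|\le\sqrt k$ and $\theta_{c,y}=P_c^\top(r\circ\beta^c_y)$,
$$
\|\hat g_{c,y}\|\lesssim\xi\sqrt v,\qquad\|\Gamma_c^\top\hat g_{c,y}-r\circ\beta^c_y\|\lesssim\xi^2\sqrt v+\|\hat\theta_{c,y}-\theta_{c,y}\|.
$$
Finally, $q(X\in F,Y=y)=\sum_c(r\circ\beta^c_y)^\top p_c(1_F)$ and $\|p_c(1_F)\|\le1$. Thus, uniformly in $F$,
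$$
|\hat Q(F,y)-q(X\in F,Y=y)|\lesssim\xi\,\Xi\sqrt v+\xi^2\sqrt v+\sum_c\|\hat\theta_{c,y}-\theta_{c,y}\|.
$$
Taking expectations completes the proof. ∎

### A.3 Upper Bounds in Theorems 2 and 3

Apply Theorem 1 to all subsets of $[k_X]$. Let $\hat q(\cdot\mid x)$ be proportional to the positive part of $\hat Q(\{x\},\cdot)$, and uniform if that part vanishes. The triangle inequality gives
$$
q(x)\|\hat q(\cdot\mid x)-q(\cdot\mid x)\|_1\le2\sum_y|\hat Q(\{x\},y)-q(x,y)|.
$$
The sum over $x$ is at most $4\sum_y\sup_F|\hat Q(F,y)-q(X\in F,Y=y)|$. The loss is also at most $2$. This proves the upper bounds.

The excess error of the plug-in classifier is at most this loss. It therefore suffices to prove the lower bounds for excess classification error.

### A.4 A Base Model for the Lower Bounds

**Proxy family.** For $t\in[-1,1]$, let $f_t$ be the $N(t,\sigma^2)$ density in the Gaussian case. In the categorical case let
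$$
f_t(w)=\frac1{k_W}+\frac1{2kk_W}\sum_{a=1}^{k-1}\delta_at^a\chi_a(w),
$$
where the $\chi_a\in\mathbb R^{k_W}$ are orthonormal and orthogonal to $\mathbf 1$. Then $f_t\ge1/(2k_W)$. In both cases the channel $p(w\mid u)=f_{t_u}(w)$ satisfies A3 with $e_a=t^a$. In the categorical case, take $h_0=\mathbf 1$ and $h_a=2kk_W\chi_a/\delta_a$.

**Lemma 2.** *Let $\zeta$ be a finitely supported signed measure on $[-1,1]$ with $|\int g\,d\zeta|\le\epsilon(\|g\|_\infty+\|g'\|_\infty)$ for all polynomials $g$. Suppose its moments of order less than $a$ vanish, where $0\le a\le k$. Then, for every $t_0\in[-1,1]$,*
$$
\int\frac{\big(\int f_t(w)\,\zeta(dt)\big)^2}{f_{t_0}(w)}\,dw\lesssim\epsilon^2\delta_a^2 .
$$

*Proof.* In the categorical case, only terms of order at least $a$ survive in $\int f_t\,d\zeta$, and each is $O(\epsilon\delta_a)$. In the Gaussian case, $\int f_tf_{t'}/f_{t_0}=\exp((t-t_0)(t'-t_0)/\sigma^2)$. So the left side equals
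$$
\sum_{j\ge a}\frac{\big(\int(t-t_0)^jd\zeta\big)^2}{j!\,\sigma^{2j}}\le\epsilon^2\sigma^{-2a}\sum_{j\ge0}\frac{(j+1)^24^j}{j!}.\qquad∎
$$

**Subgroup parameters.** Give subgroup $u$ the parameter $\eta_u=(t_u,r_u,\beta_{1u},\dots,\beta_{Lu})$. Here $|t_u|<1$, $r_u>0$, and $(\beta_{yu})_{y\ge1}$ is a positive probability vector with $\beta_{1u},\beta_{2u}>1/3$. Write $\beta_0=r$ and $\Delta=\beta_1-\beta_2$. Almost every $(\eta_1,\dots,\eta_k)$ has the following two properties.

**(G1)** Take any $j\le k$ linearly independent functions of $\eta$ from the finite list
$$
\beta_yt^a\ \ (0\le y\le L),\qquad t^a,\qquad\Delta t^a,\qquad r\Delta\qquad(0\le a\le k).
$$
Then every $j\times j$ minor of their evaluation matrix at $\eta_1,\dots,\eta_k$ is nonzero.

Each minor is a nonzero polynomial, by induction on $j$ and expansion along one column. This proves the claim.

We will use that the functions $\beta_yt^a$ $(0\le y\le L)$ and $r\Delta$ are jointly linearly independent. In any relation among them, the coefficient of $r$ is a polynomial in $t$ plus a multiple of $\Delta$, so both vanish. The remaining terms vanish because an open subset of the simplex spans $\mathbb R^L$.

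**(G2)** For an initial set of size $k-1$, let $\omega$ be the vector orthogonal to its directions $\beta_y\circ t^a$, normalized by $\omega_1=1$. It exists and is unique by (G1). Then
$$
\Theta:=\sum_{u\ge2}\omega_u\frac{(r_u-r_1)(\Delta_u-\Delta_1)}{t_u-t_1}\ne0 .
$$

To prove this, write $\omega_u=\pm M_u/M_1$ by Cramer's rule, where $M_u$ is the minor omitting column $u$. The minor $M_1$ does not involve $\eta_1$, and $M_2$ does not involve $\eta_2$. So both are nonzero at almost every point of the hyperplane $t_1=t_2$. Near almost every such point, the term $u=2$ is unbounded and the others are bounded. Hence $\Theta$ is a nonzero rational function, and is nonzero almost everywhere.

Fix one such parameter. Both properties survive rescaling of $r$, so we may assume that $r$ has average one.

**Joint law.** Let $p(y\mid c,u)=\beta_{yu}$ for $c\ne2$. For $c=2$, exchange labels 1 and 2. Choose $\tau\in[-\frac12,\frac12]^k$ orthogonal to $r\circ\Delta$ with $\tau_1\ne0$; this is possible because all $\Delta_u\neq0$ by (G1). Let $N=\lfloor(k_X-k-1)/2\rfloor\asymp k_X$. There are three groups of feature values, each of mass $1/3$.

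- For $x\in[k]$ and all $c$, set $p(x,c,u)\propto1+1\{x=u\}$.
- For $x_0=k+1$, set $p(x_0,1,u)=(1+\tau_u)/(6k)$ and $p(x_0,2,u)=(1-\tau_u)/(6k)$.
- For $2N$ further values, arranged in pairs, set $p(x,1,u)=p(x,2,u)=1/(12Nk)$.

All other masses are zero. Then $p(u)=1/k$, so $q$ is a probability law. Each $P_c$ is a fixed positive multiple of $I+\mathbf 1\mathbf 1^\top$. For small enough $\kappa$, A1–A4 hold for this model and for all the small perturbations below, uniformly in $k_X$ and the proxy strength.

**Reduction to testing.** Labels 1 and 2 are always the two most probable. Outside $[k]$, their margin is
$$
\mu(x):=q(x,Y=1)-q(x,Y=2)=\sum_ur_u\Delta_u\,\big(p(x,1,u)-p(x,2,u)\big), \tag{4}
$$
which is zero in the base model. A classifier that misses the better label at $x$ incurs excess error at least $|\mu(x)|$.

Suppose two models have data laws within total variation $1/2$, and margins at $x$ of opposite signs and size at least $\mu_*$. The two probabilities of missing the better label then sum to at least $1/2$. So the expected excess error at $x$, averaged over the two models, is at least $\mu_*/4$. This is the argument of Le Cam and Assouad [19].

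We control total variation by Pinsker's inequality and $\mathrm{KL}\le n\chi_p^2+m\chi_q^2$. Here $\chi^2_p$ and $\chi^2_q$ are the divergences for one observed source and target record.

### A.5 The Term $k_Xv$

Fix $z_1,z_2\in[-1,1]^k$ and $0<\epsilon\le1/2$, and attach a sign to each pair of feature values. For $c=1,2$, add $\pm\epsilon z_c/(12Nk)$ to $p(x,c,\cdot)$ at the first value of the pair, and subtract it at the second. This preserves $p(u)$ and every $P_c$. By (4), the margin at the first value becomes
$$
\pm\epsilon\,(r\circ\Delta)^\top(z_1-z_2)/(12Nk).
$$

For each design, choose a unit vector $z$ with $(r\circ\Delta)^\top z\ne0$ as follows. It exists by (G1), since at most $k-1$ orthogonality constraints are imposed.

- **D0.** Take $z_1=-z_2=z$, with $z$ orthogonal to $\Delta\circ t^a$ for $a<k-1$. The target law of $X$ is unchanged. The source density of $(x,y,w)$ changes by a multiple of $\sum_uz_u\Delta_uf_{t_u}(w)$, to which Lemma 2 applies with $a=k-1$.
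- **D1.** Let $a_1=\lfloor(k-1)/L\rfloor$. Take $z_1=-z_2=z$, with $z$ orthogonal to $\beta_y\circ t^a$ for all $y\ge1$ and $a<a_1$. The target law of $X$ is unchanged. Lemma 2 applies with $a=a_1$ to each source label under either concept.
- **D2 and D3.** Take $z_2=0$ and $z_1=z$, with $z$ orthogonal to the directions of the $k-1$ cheapest available statistics. For each $y$, apply Lemma 2 at the first order not included among them. That statistic has cost at least $v$. The one exception is D2 with $(0,0)$ included, and then the target law of $(X,C)$ is unchanged.

Now flip one sign. Only two feature values are affected, and there the relevant densities are $\gtrsim f_{t_1}(w)/N$. By Lemma 2, a source term of order $a$ contributes $O(n\epsilon^2\delta_a^2/N)$ to the KL divergence, and a target term contributes $O(m\epsilon^2\delta_a^2/N)$. In every design, therefore,
$$
\mathrm{KL}\lesssim\frac{\epsilon^2}{Nv}.
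$$
Take $\epsilon$ to be a small constant times $1\wedge\sqrt{Nv}$. Averaged over the signs, each of the $N$ pairs contributes excess error $\gtrsim\epsilon/N$. Hence $\mathcal R^2\gtrsim1\wedge k_Xv$.

Only finitely many vectors $z$ are needed, so the constant is uniform. The proxy channel, the label mechanism and $r$ are the same throughout this family.

### A.6 The Remaining Terms

Consider a smooth family of models through the base model, indexed by $\epsilon$ in a fixed small interval around zero. Suppose $\mu(x_0)$ has a nonzero derivative at $\epsilon=0$, and the KL divergence from the base data law is $\lesssim\epsilon^2/\rho_*$. Comparing $\epsilon$ with $-\epsilon$, for $\epsilon$ a small constant times $1\wedge\sqrt{\rho_*}$, gives $\mathcal R^2\gtrsim1\wedge\rho_*$. In each family below, $\mu(x_0)$ is one of finitely many fixed functions of $\epsilon$, so the constants are uniform.

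**The term $1/m$.** Replace $r_1$ by $r_1+\epsilon$ and renormalize $r$. The source is unchanged, and the target likelihood ratio is $1+O(\epsilon)$. The derivative of the margin is a nonzero multiple of $\Delta_1\tau_1$.

**The term $1/n$.** Replace $(\beta_{11},\beta_{21})$ by $(\beta_{11}+\epsilon,\beta_{21}-\epsilon)$. The observed target law is unchanged, and the source likelihood ratio is $1+O(\epsilon)$. The derivative of the margin is a nonzero multiple of $r_1\tau_1$.

**The term $\lambda$.** Let $\ell$ be the number of orders $a\ge1$ whose source cost is less than $\lambda$. Set $\ell_y=\ell$ for $y\ge1$, and $\ell_0=k-1-L\ell$. At most $k-1$ available statistics with $a\ge1$ cost less than $\lambda$. So $\ell_0\ge0$, and each statistic $(y,\ell_y+1)$ is either unavailable or costs at least $\lambda$.

Let $\omega$ be the vector in (G2) for these lengths. Define
$$
t'=t_1+\epsilon,\qquad z_u=\frac{\epsilon\,\omega_u}{t_u-t'}\ \ (u\ge2),\qquad s=1-\sum_{u\ge2}z_u .
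$$
Move mass between the subgroups by setting
$$
p'(x,c,1)=s\,p(x,c,1),\qquad p'(x,c,u)=p(x,c,u)+z_u\,p(x,c,1)\quad(u\ge2). \tag{5}
$$
Give subgroup 1 the location $t'$ and the parameters
$$
\beta'_{y1}=\Big(\beta_{y1}-\sum_{u\ge2}z_u\beta_{yu}\Big)\Big/s,\qquad0\le y\le L. \tag{6}
$$
The case $y=0$ defines $r_1'$. The new label probabilities sum to one. The new masses are nonnegative for small $\epsilon$, because $p(x,c,u)\ge p(x,c,1)/3$.

Up to the label exchange at $c=2$, the source density at $(x,c,y,\cdot)$ changes by $p(x,c,1)\int f_t\,\zeta_y(dt)$, where
$$
\zeta_y=s\beta'_{y1}\,[t']+\sum_{u\ge2}z_u\beta_{yu}\,[t_u]-\beta_{y1}\,[t_1]
$$
and $[t]$ is here a unit point mass. The target density at $(x,c,\cdot)$ changes in the same way with $y=0$.

By (6), each $\zeta_y$ has total mass zero. In particular, the target law of $(X,C)$ is unchanged and remains normalized. For a polynomial $g$ of degree less than $\ell_y$,
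$$
\int(t-t')g(t)\,\zeta_y(dt)=\epsilon\sum_{u=1}^k\omega_u\beta_{yu}g(t_u)=0 .
$$
So the moments of $\zeta_y$ vanish through order $\ell_y$. All weights and locations move by $O(\epsilon)$, so Lemma 2 applies with $a=\ell_y+1$. Since $p(x,c,y,w)$ and $q(x,c,w)$ are $\gtrsim p(x,c,1)f_{t_1}(w)$, we obtain $\mathrm{KL}\lesssim\epsilon^2/\lambda$ in D1–D3.

By (4)–(6), the new margin is
$$
\mu(x_0)=\frac{\tau_1}{3k}\Big(sr_1'\Delta_1'+\sum_{u\ge2}z_ur_u\Delta_u-r_1\Delta_1\Big).
$$
Expanding $sr_1'\Delta_1'=(r_1-\sum z_ur_u)(\Delta_1-\sum z_u\Delta_u)/(1-\sum z_u)$ gives
$$
\mu(x_0)=\frac{\tau_1}{3k}\sum_{u\ge2}z_u(r_u-r_1)(\Delta_u-\Delta_1)+O(\epsilon^2)=\frac{\tau_1\Theta}{3k}\,\epsilon+O(\epsilon^2).
$$
The derivative is nonzero by (G2). Together with A.3 and A.5, this proves Theorem 3 and the displayed bounds of Theorem 2.

**Sharpness in Theorem 2.** The case $k_Xv\ge1/(n\delta_{k-1}^2)$ is immediate. If $\delta_1=\dots=\delta_{k-1}$, then $\lambda=1/(n\delta_{k-1}^2)$ in D1 and D2, because $L(k-1)\ge k$.

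It remains to treat $L=2$. Let $\omega$ be orthogonal to $t^a$ for $a<k-1$, with $\omega_1=1$. By (G1), $\omega^\top r\ne0$ and the $\beta_{1u}$ are distinct. Set
$$
\beta'_{11}=\beta_{11}+\epsilon,\qquad\beta'_{21}=1-\beta'_{11},\qquad z_u=\frac{\epsilon\,\omega_u}{\beta_{1u}-\beta'_{11}}\quad(u\ge2).
$$
Define $s$ and the masses as in (5), and put
$$
r_1'=\Big(r_1-\sum_{u\ge2}z_ur_u\Big)\Big/s,\qquad p'(w\mid1)=\Big(f_{t_1}(w)-\sum_{u\ge2}z_uf_{t_u}(w)\Big)\Big/s .
$$
For small $\epsilon$ this channel is positive. It satisfies A3 with the same $h_a$, and with $e_a$ changed by $O(\epsilon)$.

The source law of $(X,C,W)$ and the target law of $(X,C)$ are unchanged. Direct substitution shows that the source density at $(x,c,y,w)$ changes by $\pm\epsilon\,p(x,c,1)\sum_u\omega_uf_{t_u}(w)$. Lemma 2 gives $\mathrm{KL}\lesssim n\epsilon^2\delta_{k-1}^2$ in D1 and D2.

The same substitution, with $r_u$ in place of $f_{t_u}$, gives $\mu(x_0)=2\epsilon\,\tau_1\,\omega^\top r/(3k)$. Hence $\mathcal R^2\gtrsim1\wedge1/(n\delta_{k-1}^2)$, which completes the proof of Theorem 2. ∎

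### A.7 Proof of Corollary 1

Suppose first that $v\le1$. Partition $[0,1]^D$ into cubes of side $\asymp h:=v^{1/(2\alpha+D)}$. Apply Theorem 1 to unions of cubes, and normalize within each cube as in A.3. The estimation error is $\lesssim\sqrt{h^{-D}v+\rho}$, and the approximation error is $\lesssim h^\alpha$. Since $h^{-D}v=h^{2\alpha}$, the upper bounds follow.

For the lower bounds, use the same finite models with $N\asymp h^{-D}$. Place the paired feature values on a grid of spacing $\asymp h$ in one half of the cube. Place the other $k+1$ values at constant distance from the grid and from each other, and let $\phi$ indicate the first $k$ of them.

On the grid, $q(y\mid x)$ is constant in every family of A.6. In A.5 it varies by $O(\epsilon)=O(\sqrt{Nv})=O(h^\alpha)$. So the Hölder condition holds for small $\kappa$, and the lower bounds apply with $Nv\asymp v^{2\alpha/(2\alpha+D)}$.

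If $v>1$, the construction with $N=1$ gives a constant lower bound, which matches the trivial upper bound. ∎
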